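# How large a hole can exploitation leave? Sharp convergence rates for inverse distance weighting exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** `GLISp-r` explores the decision space by minimizing an Inverse Distance Weighting (IDW) function. This function is built from all previous samples, including those chosen for exploitation. We ask how much such samples can harm exploration. Suppose that $m$ samples in $[-1,1]^n$ minimize the IDW function and $q$ samples are arbitrary, in any order. We prove that the fill distance is at most a constant times
$$\frac{\sqrt q}{m}\quad(n=1),\qquad \sqrt{\frac{q}{m\log 2q}}\quad(n=2),\qquad \Big(\frac qm\Big)^{1/3}\quad(n=3),$$
and that these bounds determine the worst case of every schedule up to constants. They yield convergence rates for `GLISp-r` in all the dimensions in which pure IDW exploration reaches the interior of the box. For bounded $q$, they show that greedy Riesz 2-energy sequences on the square and on the cube have fill distance of the optimal order $N^{-1/n}$ after $N$ samples, up to the boundary and with no logarithmic loss.

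## 1 Introduction

*Preference-based optimization* methods look for the best calibration of a decision vector using only pairwise comparisons. Many of them alternate between *exploitation* of a surrogate model and *exploration* of poorly sampled regions. In `GLIS` [1], `GLISp` [2] and `GLISp-r` [3], exploration is driven by the *IDW distance function*. The convergence argument of Previtali, Mazzoleni, Ferramosca and Previdi [3] rests on the iterations that minimize this function alone, and it gives no rate.

For farthest-point or random exploration, interleaved exploitation samples do not spoil the rate [4, 5]. The IDW function behaves differently. It adds up the repulsion of all the samples, so a cluster created by exploitation keeps later exploration out of a region much larger than the cluster. In this work we ask: *how large is the hole that $q$ arbitrary samples can keep open against $m$ exploration steps?*

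Without exploitation, the samples form a *greedy Riesz $s$-energy sequence* with $s=2$. The limit distribution of such sequences is studied in [6]. When $s$ exceeds the dimension, optimal covering follows from separation, by the argument used for energy minimizers in [7]. For $s=2$ this only applies to $n=1$. For long-range kernels, optimal separation is proved in [8], and separation and second-order energy on spheres are treated in [9]. Energy estimates do not detect small holes: for $n=3$, a hole of radius $r$ costs about $N^2r^4$ against a second-order term $N^{5/3}$, which only excludes $r\gg N^{-1/12}$. Sharp local estimates are known for convex kernels on the circle [10]. We know of no optimal covering bound for a greedy Riesz sequence with $s\le n$ and $n\ge2$.

Our contributions are the following:

1. We determine the worst-case fill distance of *every* exploration schedule for $n\le3$, up to constants.
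2. As a special case, we prove optimal covering for pure exploration with the critical kernel ($n=2$) and with the long-range kernel ($n=3$).
3. We deduce error bounds for `GLISp-r` and characterize the schedules that guarantee denseness.

Section 2 states the problem. Section 3 deals with $n\le2$ and Section 4 with $n=3$. Section 5 contains the main Theorem, and Section 6 concludes. Three technical Lemmas are proved in Appendix A.

## 2 Problem formulation

We consider the bound-constrained problem, rescaled as in [3] to $\Omega=[-1,1]^n$. Given samples $\mathcal X_N=\langle x_1,\dots,x_N\rangle$, the IDW distance function is
$$z_N=-\frac2\pi\arctan\frac1{U_N},\qquad U_N(x)=\sum_{i=1}^N|x-x_i|^{-2}.$$
It has the same minimizers as the *potential* $U_N$, and so does its min-max rescaling. We write $U_{\mathcal P}$ for the potential of any finite list of points $\mathcal P$.

**Definition 1 (Schedule).** A *schedule* is a set $E\subseteq\{2,3,\dots\}$. A sequence in $\Omega$ is an *$E$-sequence* if $x_j$ minimizes $U_{j-1}$ over $\Omega$ for every $j\in E$. These samples are *exploratory*. The others are arbitrary and are called *free*. Among the first $k$ samples, $m_k$ are exploratory and $q_k\ge1$ are free.

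Every run of `GLISp-r` is an $E$-sequence, where $E$ indexes the samples obtained with trade-off weight $\delta=0$. We measure coverage by the *fill distance*
$$d_\Omega(\mathcal X_N)=\max_{x\in\Omega}\min_{i\le N}|x-x_i|.$$
This is the largest radius of a *hole*, i.e. an open ball $B(x_0,r)$ with $x_0\in\Omega$ that contains no sample. Define
$$\psi_1(q)=\sqrt q,\quad \psi_2(q)=\frac q{\log 2q},\quad\psi_3(q)=q,\qquad \rho_n(m,q)=\min\Big\{1,\Big(\frac{\psi_n(q)}m\Big)^{1/n}\Big\},$$
with $\rho_n(0,q)=1$.

**Remark 1.** For $n\ge4$ the potential is superharmonic, so exploratory samples lie on $\partial\Omega$ and no rate exists. This effect is classical, see [11] and the references therein. The denseness asserted in [3, Theorem 4] therefore cannot hold in every dimension, and we do not use that result.

From now on $n\le3$. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $\Lambda$, a large constant that is fixed last in each proof. We write $B_R=B(0,R)$, $m=m_N$, $q=q_N$ and
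$$t_j=U_{j-1}(x_j)\quad(j\in E,\ j\le N),\qquad T=\min_\Omega U_N\ge\frac N{4n}.$$
The *levels* $t_j$ are strictly increasing and smaller than $T$. For each $n$ we prove a bound on holes and a bound on repulsion:

- **(H)** Every hole has radius $r\le C\rho_n(m,q)$.
- **(R)** Let $\mathcal P$ be any list of $N$ points of $\Omega$, and let $x$ minimize $U_{\mathcal P}$ over $\Omega$, with $|x|\le1/2$. If $\bar B(x,s)$ contains at least $q\ge1$ of the points, then $s\ge c(\psi_n(q)/N)^{1/n}$.

In (H) we may assume $m\ge1$. We will also need a crude bound on the levels.

**Lemma 1.** *Let $m\geq1$, and let $\mathcal P$ consist of at most $m$ arbitrary points and $q\ge0$ points of $B_{1/4}$. Then $\min_\Omega U_{\mathcal P}\le C(q+\Pi_n(m))$, where $\Pi_1=m^2$, $\Pi_2=m\log2m$ and $\Pi_3=m$.*

*Proof.* Remove from $[1/2,1]^n$ the balls of radius $cm^{-1/n}$ around the arbitrary points. At least half of the volume remains. Average $U_{\mathcal P}$ over it. ∎

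## 3 Exploration with one or two decision variables

### 3.1 Case $n=1$

**Proposition 1.** *(H) and (R) hold for $n=1$.*

*Proof.* For (R), Lemma 1 gives $q/s^2\le CN^2$. For (H) we use the standard separation argument. Since $t_j\le T$, exploratory samples are $T^{-1/2}$-separated, so $m\le1+2\sqrt T\le4\sqrt T$. At the center of a hole,
$$T\le\frac q{r^2}+2\sum_{k\ge0}\big(r+kT^{-1/2}\big)^{-2}\le\frac{q+2}{r^2}+\frac{2\sqrt T}r .$$
Hence $r\sqrt T\le3\sqrt q$ and $r\le12\sqrt q/m$. ∎

### 3.2 Case $n=2$

In the plane all length scales contribute equally to the potential, so we need local estimates with sharp leading constants. For a list $\mathcal P$, let $k(R)$ be the number of its points in $\bar B_R$, and set
$$F(R)=\sum_{p\in\mathcal P}\max(|p|,R)^{-2},\qquad A(R)=R\sum_{p\in\mathcal P}\max(|p|,R)^{-3}.$$
With right derivatives,
$$F'(R)=-\frac{2k(R)}{R^3},\qquad A(R)=3R\int_R^\infty\frac{k(s)}{s^4}\,ds\ge\frac{k(R)}{R^2}.\tag{1}$$

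**Lemma 2.** *Let $S\subseteq\bar B_R$ be a convex set that contains $0$ and has area $|S|\ge R^2/3$.*

*(a) Any $k\ge1$ distinct points of $S$ satisfy $\sum_{i<j}|p_i-p_j|^{-2}\ge\frac{\pi k^2}{2|S|}(\log k-C)$.*

*(b) If $L$ exceeds an absolute constant and $k(R)\le2e^L$, then*
$$\inf_SU_{\mathcal P}-F(R)\le\frac{\pi L}{|S|}\,k(R)+CA(R)\log L.$$

The proof is in Appendix A.

**Proposition 2.** *(H) holds for $n=2$.*

*Proof.* Move the origin to the center of the hole. Let $k$ and $A$ refer to all the exploratory samples, and let $F_j$ refer to the exploratory samples that precede $x_j$. Define
$$D(R)=\frac{k(R)}{R^2},\qquad Y(R)=\max_{j\in E,\ j\le N}\big(t_j-F_j(R)\big).$$
The function $Y$ is nondecreasing, locally Lipschitz and eventually positive, and $RY'\le2D$ almost everywhere. From $t_j\le U_{j-1}(0)\le F_j(r)+q/r^2$ we get $r^2Y(r)\le q$. Hence there is $R_1>r$ with $R_1^2Y(R_1)=\Lambda q$. For $R\ge R_1$ put
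$$L(R)=\log\big(R^2Y(R)\big)\ge\log(\Lambda q),\qquad\text{so that}\qquad RL'\ge2.$$

*Step 1: a density bound.* Let $y_1,\dots,y_k\le Y(R)$ be the values $t_j-F_j(R)$ of the exploratory samples in $\bar B_R$, in chronological order. If $|x|\le R<|p|$, then $|x-p|^{-2}\ge|p|^{-2}-2R|p|^{-3}$. Thus, when $k\geq1$ and these samples lie in a set $S$ as in Lemma 2,
$$\frac1k\sum_iy_i\ge\frac{\pi k\log k}{2|S|}-CA.\tag{2}$$
Take $S=\bar B_R$. If $k\ge e^{L/2}$, then (2) gives $D\le C(Y+A)/L$. Otherwise $D\le Ye^{-L/2}$, and the same bound holds.

Fix $R\ge R_1$ and let $\Gamma=\sup_{s\ge R}D(s)\sqrt{R/s}<\infty$. For $s\ge R$ we have $Y(s)\le Y(R)+4\Gamma\sqrt{s/R}$ and, by (1), $A(s)\le6\Gamma\sqrt{s/R}$. Therefore $\Gamma\le C(Y(R)+10\Gamma)/L(R)$. Since $\Lambda$ is large,
$$D\le A\le CY/L\qquad(R\ge R_1).\tag{3}$$
In particular $k\le e^L$.

*Step 2: the sharp constant.* Let $R_1\le R\le3$ and $S=\Omega\cap\bar B_R$. By convexity, $|S|\ge4R^2/9$. Put
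$$b=\frac{\pi L}{|S|},\qquad\tau=\frac{\log L}L+qLe^{-L}.$$
We claim that
$$LD\le bk\le(1+C\sqrt\tau)\,Y.\tag{4}$$
The first inequality is clear. For the second, assume $bk>Y$. Then $\log k\ge L-2\log L$, and $bk\le CY$ by (3). So (2) gives
$$\sum_iy_i\ge\tfrac12bk^2-C\tau Yk.$$

Next apply Lemma 2(b) to all the samples that precede the $i$-th exploratory sample in $\bar B_R$. At most $i-1+q\le2e^L$ of them lie in the disc. The free ones contribute at most $CqL/R^2=CqLe^{-L}Y$. Hence $y_i\le\min\{Y,b(i-1)\}+C\tau Y$, and comparison with an integral gives
$$\sum_iy_i\le\tfrac12bk^2-\frac{(bk-Y)^2}{2b}+C\tau Yk.$$
The two bounds imply $(bk-Y)^2\le C\tau Y^2$, which proves (4).

*Step 3: integration over the scales.* On $[R_1,3]$, inequality (4) yields
$$(\log Y)'\le\frac{2D}{RY}\le\frac{1+C\sqrt\tau}{L}\,L'.$$
Moreover $\int_{\log(\Lambda q)}^\infty\sqrt\tau\,dL/L\le C$. If $R_1\le3$, we obtain with (3)
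$$\frac m9=D(3)\le C\,\frac{Y(3)}{L(3)}\le C\,\frac{Y(R_1)}{L(R_1)}\le\frac{C\Lambda q}{r^2\log(\Lambda q)}.$$
If $R_1>3$, then (3) gives $m=R_1^2D(R_1)\le C\Lambda q/\log(\Lambda q)$. Since $r\le3$, (H) follows in both cases. ∎

**Proposition 3.** *(R) holds for $n=2$.*

*Proof.* Move the origin to $x$. Let $k,F,A$ refer to $\mathcal P$, and put
$$Y(R)=U_{\mathcal P}(0)-F(R)=\sum_p\big(|p|^{-2}-R^{-2}\big)_+.$$
By Lemma 1, $Y\le CN\log2N$. For $\Gamma\ge\Lambda N$ and $R\ge R_1:=\sqrt{q/N}$, consider the barrier
$$Z_\Gamma(R)=\Gamma\,(L+\sqrt L),\qquad L=\log(\Gamma R^2)\ge\log\Lambda.$$
Take the least $\Gamma\ge\Lambda N$ such that $Y\le Z_\Gamma$ on $[R_1,\infty)$, and suppose that $\Gamma>\Lambda N$. Then $Y(R)=Z_\Gamma(R)$ at some $R\geq R_1$. The bound on $Y$ forces $R<1/2$, so $\bar B_R\subset\Omega$.

Comparing right derivatives gives $k(R)/R^2\le\Gamma\big(1+\frac1{2\sqrt L}\big)$, and so $k(R)\le2e^L$. Also $Y(R')-Y(R)\le4\Gamma\log(R'/R)$ for $R'\ge R$. By (1) and an integration by parts,
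$$A(R)=\frac{3R}2\int_R^\infty\frac{Y(R')-Y(R)}{R'^2}\,dR'\le6\Gamma.$$
Lemma 2(b) with $S=\bar B_R$ now gives
$$Y(R)\le\Gamma\big(L+\tfrac12\sqrt L+C\log L\big)<Z_\Gamma(R),$$
a contradiction. Thus $\Gamma=\Lambda N$, and $q/s^2-N\le Y(R_1)\le2\Lambda N\log(\Lambda q)$. ∎

## 4 Exploration with three decision variables

For $n=3$, distant samples dominate the potential. We remove their influence with Green functions and average over the whole history of the run. This gives a differential inequality which shows that a hole forces a growing deficit of samples at larger scales.

We use some familiar devices: harmonic extension by one dimension and Onsager's smearing of point charges (both used for Riesz gases in [12]), and an iteration in the spirit of Widman's hole-filling [13]. The classical potential theory that we need is in [14].

### 4.1 Harmonic extension

Identify $x\in\mathbb R^3$ with $(x,0)$, and write points of $\mathbb R^4$ as $\xi=(x,y)$. Balls are now four-dimensional, and $\langle\cdot\rangle_B$ is the average over $B$. The kernel $K(\xi)=|\xi|^{-2}$ satisfies $-\Delta K=4\pi^2\delta_0$.

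Let $\mu$ be the Newtonian capacitary measure of $\Omega$ in $\mathbb R^4$. Each point of $\Omega$ is a vertex of a three-dimensional cube contained in $\Omega$, so it is regular by Wiener's criterion. Hence $u=K*\mu$ is continuous, equals $1$ on $\Omega$, is harmonic elsewhere and vanishes at infinity. Put $v=1-u$, which is positive off $\Omega$. Let $\theta(x)$ be the distance from $x\in\Omega$ to the nearest face.

**Lemma 3.** *Let $x\in\Omega$ and $s>0$.*

*(a) $v(x,s)$ increases and $v(x,s)/s$ decreases in $s$. Moreover $v\le Cv(x,s)$ on $B(x,10s)$, and $v(x',s)\ge cv(x,s)$ whenever $|x'-x|\le10s$.*

*(b) For $s\le4$, $v(x,s)\ge cs/\sqrt{\theta(x)+s}$. In particular $v(x,s)\ge cs$.*

*(c) In the interior of $\Omega$, $\mu$ has density $a(x)/2\pi^2$, where $a(x)=\sup_sv(x,s)/s$ and $|\nabla a|\le4a/\theta$.*

*(d) Let $\varepsilon\le1/2$ and $\varepsilon\le R\le4$. Divide $\Omega$ into congruent cubes of side between $\varepsilon/2$ and $\varepsilon$. The centers $p$ of the cubes that meet $B(x,R)$ satisfy*
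$$\sum_pv(p,\varepsilon)^2\le C\,v(x,R)^2\,\frac R\varepsilon\,\log^3\frac1\varepsilon.$$

The proof is in Appendix A. By Newton's theorem, the quantity
$$e_s(x)=\int\big(K(x-\cdot)-s^{-2}\big)_+\,d\mu\qquad(x\in\Omega)$$
is the mean of $v$ over $\partial B(x,s)$. Hence $e_s(x)\le Cv(x,s)$.

Let $\mathcal D\subset\mathbb R^4$ be bounded, open and regular for the Dirichlet problem, with harmonic measures $\omega^\xi$. For $\xi\in\mathcal D$, its Green function is
$$G(\xi,\xi')=K(\xi-\xi')-\int K(\cdot-\xi')\,d\omega^\xi.$$
It is symmetric, vanishes outside $\mathcal D\times\mathcal D$, and satisfies $0\le G\le K$. For signed measures $\sigma$ of finite energy,
$$G[\sigma]:=\iint G\,d\sigma\,d\sigma\ge0,\qquad\sigma(\zeta)^2\le C\,G[\sigma]\int|\nabla\zeta|^2\quad\big(\zeta\in C_c^\infty(\mathcal D)\big).\tag{5}$$

Let $\mathcal P$ be a list in $\Omega$ with counting measure $\lambda$, and let $U_{\mathcal P}$ attain its minimum $t$ over $\Omega$ at $x$. By the minimum principle, $h=U_{\mathcal P}-tu$ is nonnegative on $\mathbb R^4$. Since $h(x)=0$, for $x\in\mathcal D$ we have
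$$G(t\mu-\lambda)(x)=\int h\,d\omega^x\ge0.\tag{6}$$
For $\mathcal D=B(x,2s)$ this gives $\frac34s^{-2}\lambda(\bar B(x,s))\le t\,e_{2s}(x)$, that is,
$$\lambda\big(\bar B(x,s)\big)\le Cts^2v(x,s).\tag{7}$$

**Proposition 4.** *(R) holds for $n=3$.*

*Proof.* In (7) use $t\le CN$ from Lemma 1 and $v(x,s)\le a(x)s\le Cs$. ∎

For $q=1$ this is an interior separation estimate of the kind proved in [8].

### 4.2 An energy inequality averaged over the run

In the rest of this Section, sums over $i,j$ run over exploratory samples, and $\nu$ is their counting measure. Applying (7) to the last exploratory sample in a ball gives
$$\nu\big(B(x,s)\big)\le1+CTs^2v(x,s)\qquad(x\in\Omega).\tag{8}$$
We use the level as a clock. For $0\le t\le T$, define the *deficit* and its potential by
$$\sigma_t=t\mu-\sum_{t_j<t}\delta_{x_j},\qquad V_t=K*\sigma_t,\qquad\bar\sigma=\int_0^T\sigma_t\,dt,\qquad\bar V=K*\bar\sigma.$$
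Let $W$ be the potential of all the free samples, and let $h_j=U_{j-1}-t_ju\ge0$. Then
$$V_t\le W,\qquad|V_{t_j}|\le h_j+W,\qquad\langle W\rangle_{B(x,s)}\le2q/s^2.\tag{9}$$
To see the first inequality, take the first $j$ with $t_j\ge t$, or $j=N+1$ if there is none. Then $tu\le U_{j-1}\le tu-V_t+W$. The second holds because $V_{t_j}+h_j$ is the potential of the earlier free samples. The third follows from $\langle K\rangle_{B_s}=2/s^2$.

**Lemma 4.** *For every $\mathcal D$ as above and every $\varepsilon>0$, there are probability measures $\tilde\delta_j$ on $\bar B(x_j,\varepsilon)$ such that $\tilde\sigma=T\mu|_{\mathcal D}-\sum_{x_j\in\mathcal D}\tilde\delta_j$ has finite energy and*
$$\sum_{x_j\in\mathcal D}\int h_j\,d\omega^{x_j}+\frac12G[\tilde\sigma]\le\bar\sigma(G\mu)+\sum_{x_j\in\mathcal D}\big(\varepsilon^{-2}+Te_\varepsilon(x_j)\big).\tag{10}$$

*Proof.* All sums are over samples in $\mathcal D$. Dropping the free samples from (6) gives $G\sigma_{t_j}(x_j)\ge\int h_j\,d\omega^{x_j}$. Each sample has weight $T-t_j$ in $\bar\sigma$, so
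$$\bar\sigma(G\mu)-\sum_jG\sigma_{t_j}(x_j)=\frac{T^2}2G[\mu]-T\sum_jG\mu(x_j)+\sum_{i<j}G(x_i,x_j).\tag{11}$$
Define $\tilde\delta_j$ by $G\tilde\delta_j=\min\{G(x_j,\cdot),\varepsilon^{-2}\}$. It is a probability measure on the level set $\{G(x_j,\cdot)=\varepsilon^{-2}\}\subset\bar B(x_j,\varepsilon)$. By the symmetry of $G$ and by $G\le K$,
$$G[\tilde\delta_j]=\varepsilon^{-2},\qquad\tilde\delta_j(G\tilde\delta_i)\le G(x_i,x_j),\qquad\mu(G\tilde\delta_j)\ge G\mu(x_j)-e_\varepsilon(x_j).$$
Expanding $\frac12G[\tilde\sigma]$, we find that it is at most the right-hand side of (11) plus the last sum in (10). ∎

### 4.3 A bound with logarithmic loss

Let $\ell=T^{-1/3}$, the natural spacing of the samples.

**Lemma 5.** *Let $x_0\in\Omega$, $\varepsilon\le\ell\le1/2$ and $\ell\le s\le4$. Then*
$$\big\langle|\bar V|\big\rangle_{B(x_0,s)}\le\frac{CTq}{s^2}+C\Big(\frac T{\varepsilon^2}+T^2\varepsilon\,\frac{v(x_0,s)}s\Big)\log^4\frac1\varepsilon.$$

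*Proof.* For $R\ge s$ put
$$M_R=v(x_0,R),\qquad\mathcal E(R)=\sum_{|x_j-x_0|<R}\big(\varepsilon^{-2}+Te_\varepsilon(x_j)\big).$$
Let $R\le4$. By (8) and Lemma 3(b), this sum has at most $CTR^2M_R$ terms. Consider a cube of Lemma 3(d), with center $p$. If $T\varepsilon^2v(p,\varepsilon)\le1$, each of its samples contributes at most $C\varepsilon^{-2}$. Otherwise, by (8), it contains at most $CT\varepsilon^2v(p,\varepsilon)$ exploratory samples, and each contributes at most $CTv(p,\varepsilon)$. Hence
$$\frac{\mathcal E(R)}{R^2M_R}\le C\Big(\frac T{\varepsilon^2}+T^2\varepsilon\,\frac{M_R}R\,\log^3\frac1\varepsilon\Big).\tag{12}$$
For $R\ge4$ we have $\mathcal E(R)=\mathcal E(4)$ and $M_R\ge M_4$.

We now choose a domain in which $G\mu$ is explicit. Consider
$$\phi(x,y)=R^2-|x-x_0|^2+3y^2-C_0\frac{R^2}{M_R}\,v(x,y).$$
The polynomial part is harmonic. By Lemma 3(a), a large absolute constant $C_0$ makes $\phi<0$ on $\{|y|=R\}$. The set $\mathcal D=\{|y|<R,\ \phi>0\}$ is then bounded, and $\phi$ is positive and superharmonic in $\mathcal D$ and zero on $\partial\mathcal D$. So $\phi$ is a barrier, $\mathcal D$ is regular, and $\phi=C_0R^2M_R^{-1}G\mu$ in $\mathcal D$.

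Since $v=0$ on $\Omega$ and the left-hand side of (10) is nonnegative,
$$\bar\sigma\big((R^2-|\cdot-x_0|^2)_+\big)\ge-C_0R^2\,\mathcal E(R)/M_R.$$
The potential of the uniform probability measure on $B(x_0,s)$ equals
$$4\int_s^\infty\big(R^2-|\cdot-x_0|^2\big)_+\,\frac{dR}{R^5}.$$
Therefore
$$-\langle\bar V\rangle_{B(x_0,s)}\le C\int_s^\infty\frac{\mathcal E(R)}{R^2M_R}\,\frac{dR}R.$$
Insert (12) and use $M_R/R\le M_s/s$. To conclude, note that $|\bar V|\le2TW-\bar V$ by (9). ∎

### 4.4 Removing the logarithm

The left-hand side of (10), discarded so far, controls the deficit only at the levels at which a sample is placed nearby. The next Lemma, proved in Appendix A, turns this into control of the integral over all levels.

**Lemma 6.** *Let $\alpha_j,\beta_j\ge0$, and put $g_1(t)=t-\sum_{t_j<t}\alpha_j$ and $g_2(t)=t-\sum_{t_j<t}\beta_j$. Then*
$$\int_0^Tg_1(t)_+\,dt\le2\sum_j\beta_j\big(g_1(t_j)_++|g_2(t_j)|+\beta_j\big)+g_2(T)^2.$$

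**Proposition 5.** *(H) holds for $n=3$.*

*Proof.* Since $T\ge m/12$ and $r\le4$, it suffices to exclude a hole with
$$r\ge\Lambda(q/T)^{1/3}\ge\Lambda\ell.\tag{13}$$
Suppose that one exists, and move the origin to its center. Note that $\ell\le4/\Lambda$ is as small as we wish.

*Step 1: the hole is small and far from the faces.* The potential of the samples has the mean value property on $B_r$. So, by Lemma 3(a),
$$\bar V(0)-\langle\bar V\rangle_{B_r}=\tfrac12T^2\langle v\rangle_{B_r}\ge cT^2v(0,r).$$
By (9), $\bar V(0)\le Tq/r^2$. Lemma 5 with $\varepsilon=\ell^{21/20}$, together with (13), gives
$$v(0,r)\le C\Lambda^{-3}r+C\big(\ell^{9/10}+\ell^{1/20}v(0,r)\big)\log^4(1/\ell).$$
Since $v(0,r)\ge cr$, it follows that $v(0,r)\le\ell^{7/8}$. Lemma 3(b) then yields
$$r\le C\ell^{7/8},\qquad\theta(0)\ge c\ell^{1/4}.\tag{14}$$

From now on $a=a(0)\ge c$ and $r/4\le R\le R_*:=\ell^{3/4}$. By (14), the ratio $R/\theta(0)$ is small and at most $\ell/R$. Lemma 3(c) and (8) show that $a(x)$ is comparable to $a$ on $B_{4R}\cap\mathbb R^3$, and that
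$$a(x)=a\big(1+O(\ell/R)\big)\ \text{ there},\qquad\nu(B_{4R})\le CTaR^3,\qquad|\bar\sigma|(B_{4R})\le CT^2aR^3.\tag{15}$$

*Step 2: test functions.* Fix a smooth radial function $\chi:\mathbb R^4\to[0,1]$ that equals $1$ on $B_2$ and is supported in $B_3$. Average the Green functions of balls:
$$Q_R=\int_{\mathbb R^4}\chi(z)\,G_{B(Rz,R)}\,dz,\qquad\eta(|x|)=\int_{\mathbb R^3}Q_1(x,x')\,dx'\quad(x\in\mathbb R^3).$$
The last integral is radial. It is also the restriction to $\mathbb R^3$ of the convolution of $\chi$ with a bounded function of compact support. So $\eta$ is a smooth, even, nonnegative function supported in $[-4,4]$, with $\eta(0)>0$. For $s>0$ define
$$\zeta_s(\xi)=s^{-2}\eta(|\xi|/s),\qquad\kappa_s(\xi)=|\xi|^{-2}\int_{|\xi|/s}^\infty w\,\eta(w)\,dw,\qquad Y(s)=\bar\sigma(\kappa_s).$$
Then $sY'(s)=\bar\sigma(\zeta_s)$. By scaling, $\int_{\mathbb R^3}Q_R(x,x')\,dx'=R^3\zeta_R(x)$, so (15) gives
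$$\bar\sigma(Q_R\mu)=\frac{aR^4}{2\pi^2}\,Y'(R)+O(T^2a^2\ell R^3).\tag{16}$$

Away from the origin, $\Delta\kappa_1=-\eta'(|\xi|)/|\xi|$ is bounded. Hence $\kappa_s$ is a fixed positive multiple of $K$ plus the potential of a density bounded in absolute value by $Cs^{-4}\mathbf 1_{B_{4s}}$. Likewise, $\zeta_s$ is the potential of such a density. Since $V_t(0)\le q/r^2$,
$$\sigma_t(\kappa_s)\le\frac{Cq}{r^2}+C\langle|V_t|\rangle_{B_{4s}},\qquad|\sigma_t(\zeta_s)|\le C\langle|V_t|\rangle_{B_{4s}},\tag{17}$$
and in the same way
$$Y(s)\le\frac{CTq}{r^2}+C\langle|\bar V|\rangle_{B_{4s}}.\tag{18}$$

*Step 3: a differential inequality.* Put $\zeta=\zeta_{R/32}$ and $\kappa=\kappa_{R/32}$, both supported in $\bar B_{R/8}$, and
$$J=\sum_{x_j\in B_{R/4}}\langle h_j\rangle_{B_{R/4}}+R^2\sigma_T(\zeta)^2.$$
Apply (10) with $\mathcal D=B(Rz,R)$ and $\varepsilon=\ell$, and integrate against $\chi(z)\,dz$. We treat its terms in turn.

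- *Harmonic measures.* Scale to $R=1$. Let $x,\xi\in B_{1/4}$ and $s=|x-\xi|$. By Poisson's formula, the measure $\int_{|z-x|<1}\omega^x_{B(z,1)}\,dz$ has at $\xi$ the density
$$\int_{|z-\xi|=1}\frac{(1-|x-z|^2)_+}{2\pi^2s^4}\,dS(z).$$
The numerator is at least $s/2$ on the cap $(z-\xi)\cdot(x-\xi)\ge s/2$, so the density is at least $c$. Thus the first term of (10) dominates $c$ times the sum in $J$.
- *Energy.* For $|z|\le1/2$ the function $\zeta$ has compact support in $\mathcal D$, so (5) gives $R^2\tilde\sigma(\zeta)^2\le CG[\tilde\sigma]$. By (15) and $|\nabla\zeta|\le CR^{-3}$, we also have $|\tilde\sigma(\zeta)-\sigma_T(\zeta)|\le CTa\ell$. For the other $z$ we only use $G[\tilde\sigma]\ge0$.
- *Error.* The last sum in (10) has at most $CTaR^3$ terms, each at most $CTa\ell$.

Together with (16), these bounds give
$$cJ\le aR^4Y'(R)+CT^2a^2\ell R^3.\tag{19}$$

Both $\mu(\kappa)$ and $\mu(\zeta)$ are comparable to $aR$. Apply Lemma 6 with $\alpha_j=\kappa(x_j)/\mu(\kappa)$ and $\beta_j=\zeta(x_j)/\mu(\zeta)$, so that
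$$g_1(t)=\sigma_t(\kappa)/\mu(\kappa),\qquad g_2(t)=\sigma_t(\zeta)/\mu(\zeta).$$
Here $\beta_j\le C/(aR^3)$ and $\sum_j\beta_j\le CT$, and $\beta_j=0$ unless $x_j\in B_{R/4}$. By (17) and (9),
$$g_1(t_j)_++|g_2(t_j)|+\beta_j\le\frac C{aR}\Big(\langle h_j\rangle_{B_{R/4}}+\frac q{r^2}\Big).$$
Hence
$$Y(R/32)=\mu(\kappa)\int_0^Tg_1\,dt\le\frac{CJ}{aR^3}+\frac{CTq}{r^2}.$$
By (13), $T^2a\ell+Tq/r^2\le CT^2ar/\Lambda$. Combining this with (19), we find absolute constants $c_1\in(0,1]$ and $C_1$ such that
$$RY'(R)\ge c_1Y(R/32)-C_1T^2ar/\Lambda\qquad(r/4\le R\le R_*).\tag{20}$$

*Step 4: growth of the deficit.* For $r/128\le s\le r/4$, the function $\kappa_s$ vanishes outside the hole. So
$$Y(s)=\tfrac12T^2\mu(\kappa_s)\ge2y_0,\qquad y_0:=c_2T^2ar,$$
with $c_2>0$ absolute. Let $\gamma=c_1/64$ and $Z(s)=y_0(4s/r)^\gamma$. Take $\Lambda$ so large that $C_1T^2ar/\Lambda<\gamma y_0$.

We have $Y>Z$ on $[r/128,r/4]$. At a first point $R\in(r/4,R_*]$ with $Y(R)=Z(R)$, we would have $RY'(R)\le\gamma Z(R)$. But (20) gives
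$$RY'(R)>c_1Z(R/32)-\gamma y_0\ge2\gamma Z(R)-\gamma y_0\ge\gamma Z(R).$$
So no such point exists, and by (14),
$$Y(R_*)>Z(R_*)\ge cT^2ar\,\ell^{-\gamma/8}.$$
On the other hand, (18), (13) and Lemma 5 with $\varepsilon=\ell$ give
$$Y(R_*)\le CT^2ar\log^4(1/\ell).$$
For small $\ell$ these two bounds contradict each other. ∎

## 5 Convergence rates

**Theorem 1 (Worst-case fill distance of a schedule).** *Let $\Omega=[-1,1]^n$ with $n\le3$. There are absolute constants $c,C>0$ such that, for every schedule $E$ and every $N$,*
$$c\min_{k\le N}\rho_n(m_k,q_k)\ \le\ \sup_{E\text{-sequences}}d_\Omega(\mathcal X_N)\ \le\ C\min_{k\le N}\rho_n(m_k,q_k).$$
*Moreover, all $E$-sequences are dense in $\Omega$ if and only if $\inf_k\rho_n(m_k,q_k)=0$.*

*Proof.* The fill distance does not increase when samples are added. So the upper bound is (H) applied to the first $k$ samples.

For the lower bound, let $\rho$ be the minimum in the statement and let $c_0\le1/6$. Place the free samples at distinct points of $B_{c_0\rho}$. Suppose that an exploratory sample $x_j$ with $j\le N$ falls in $B_{3c_0\rho}$. Then the $q_j$ earlier free samples lie within distance $s=4c_0\rho$ of it.

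- If $q_j\le m_j$, at most $2m_j$ samples precede $x_j$, and (R) gives $s\ge c\rho_n(m_j,q_j)$.
- If $q_j>m_j$, Lemma 1 gives $q_j/s^2\le C(q_j+\Pi_n(m_j))$. Hence $s^2\ge c\min\{1,q_j/\Pi_n(m_j)\}\ge c\rho_n(m_j,q_j)^2$.

Both cases are impossible when $c_0$ is a small absolute constant. So the annulus $c_0\rho<|x|<3c_0\rho$ contains no sample, and $d_\Omega(\mathcal X_N)\ge c_0\rho$.

If $\inf_k\rho_n(m_k,q_k)=0$, the upper bound gives denseness. If the infimum is positive, the same construction with $\rho$ equal to it keeps the annulus empty forever. ∎

**Corollary 1 (Rates for `GLISp-r`).** *Let $\Omega=[-1,1]^n$ with $n\le3$, and let the scoring function $f$ have Lipschitz constant $L_f$. Consider a run of `GLISp-r` in which the acquisition function is minimized exactly whenever $\delta=0$. If $m$ of the first $N$ samples come from such iterations, then*
$$f\big(x_{best}(N)\big)-\min_\Omega f\le CL_f\,\rho_n(m,N-m).$$
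*For $\Delta_{cycle}=\langle0\rangle$, any initial design and any $N\ge2N_{init}$,*
$$cN^{-1/n}\le d_\Omega(\mathcal X_N)\le C\big(\psi_n(N_{init})/N\big)^{1/n}.$$

*Proof.* Some sample lies within $d_\Omega(\mathcal X_N)$ of a global minimizer, and $x_{best}(N)$ is at least as good as that sample. Both upper bounds now follow from Theorem 1. The lower bound holds for any $N$ points, by comparing volumes. ∎

**Remark 2.** The proof in [3] invokes the condition of Regis and Shoemaker [15],
$$\min_{i<j}|x_j-x_i|\ge\alpha\,d_\Omega(\mathcal X_{j-1}),$$
which must hold with a single $\alpha>0$ for infinitely many $j$. For pure exploration and $n\le3$, this condition is true. By (R) with $q=1$ and Corollary 1, it holds at each of the infinitely many steps that land in $B_{1/2}$, with $\alpha$ depending only on $N_{init}$.

**Remark 3.** If exploratory and free steps alternate in a fixed cycle, the worst-case fill distance has order $N^{-1/2}$ for $n=1$ and $(\log N)^{-1/2}$ for $n=2$. For $n=3$ it does not tend to zero. These lower bounds apply to any analysis that assumes nothing about the exploitation samples. We do not claim that the radial basis function surrogate of [3] attains them.

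## 6 Conclusions

In this work, we measured the damage that other samples can do to IDW exploration. Up to constants, $q$ samples can keep empty the volume that would otherwise hold $\sqrt q$, $q/\log 2q$ or $q$ exploratory samples, in dimension one, two or three respectively, and no more. In particular, pure IDW exploration covers the box at the optimal rate in all three dimensions.

Our constants are not explicit, and we assumed bound constraints and exact minimization. Further research could address inexact solvers, general constraint sets and other Riesz exponents in the range $n-2<s<n$.

## A Additional proofs

**Proof of Lemma 2.** (a) In the plane,
$$|x|^{-2}=\frac2\pi\int_0^\infty|B_\varepsilon\cap B(x,\varepsilon)|\,\frac{d\varepsilon}{\varepsilon^5}.$$
This follows from scaling and from $\int|B_1\cap B(x,1)|\,dx=\pi^2$. For $\varepsilon\le R$, Steiner's formula gives $|S+B_\varepsilon|\le|S|(1+C\varepsilon/R)$. The Cauchy–Schwarz inequality for $\sum_i\mathbf 1_{B(p_i,\varepsilon)}$ then yields
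$$\sum_{i\ne j}|B(p_i,\varepsilon)\cap B(p_j,\varepsilon)|\ge\frac{(k\pi\varepsilon^2)^2}{|S|}\Big(1-\frac{C\varepsilon}R\Big)-k\pi\varepsilon^2.$$
Multiply by $\varepsilon^{-5}/\pi$ and integrate over $R/\sqrt k\le\varepsilon\le R$.

(b) Remove from $(1-1/L)S\subseteq S$ the discs of radius $Re^{-L/2}/L$ around the points of $\mathcal P$ in $\bar B_R$. The remaining set has area at least $|S|(1-C/L)$. In polar coordinates around $p$, the integral of $|\cdot-p|^{-2}$ over this set is at most $\pi L+2\pi\log2L$ if $|p|\le R$, and at most $2\pi\log3L$ if $R<|p|\le2R$. If $|p|>2R$, the integrand is at most $|p|^{-2}+CR|p|^{-3}$. Average and sum over $p$. ∎

**Proof of Lemma 3.** (a) and (c). For every $x\in\mathbb R^3$, the function $u(x,y)=\int(|x-x'|^2+y^2)^{-1}d\mu(x')$ decreases in $|y|$. Poisson's formula in the half-space gives
$$\frac{v(x,s)}s=\frac1{\pi^2}\int_{\mathbb R^3\setminus\Omega}\frac{v(x',0)\,dx'}{(|x-x'|^2+s^2)^2},$$
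which decreases in $s$ and changes by a bounded factor when $x$ moves by at most $10s$. This proves (a).

Letting $s\to0$ at an interior point, we get
$$a(x)=\frac1{\pi^2}\int_{\mathbb R^3\setminus\Omega}\frac{v(x',0)}{|x-x'|^4}\,dx',$$
whence $|\nabla a|\le4a/\theta$. The jump of $\partial_yv$ across $\Omega$ is $2a$, and $\Delta v=4\pi^2\mu$. This proves (c).

(b) Let $H\subset\mathbb R^3$ be a closed half-space, and let $\lambda(x)$ be the signed distance to its boundary, positive inside $H$. The function
$$w_H(x,y)=\operatorname{Re}\sqrt{-\lambda(x)+iy}$$
is continuous and nonnegative, vanishes on $H$ and is harmonic elsewhere. In particular it is subharmonic. It satisfies
$$w_H\ge\frac{|y|}{2\sqrt{|\lambda|+|y|}},\qquad\text{and}\qquad w_H\le\frac{|y|}{2\sqrt\lambda}\quad\text{if }\lambda>0.\tag{21}$$
Take $H\supset\Omega$ bounded by the face nearest to $x$. Then $w_H\le Cv$ on $\Omega$ and on $\partial B_{10}$, hence in $B_{10}$. Now use (21).

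(d) For a center $p$, let $\theta_1\le\theta_2\le\theta_3$ be the numbers $\min\{R,1-|p^{(i)}|\}$ in increasing order. We claim that
$$v(p,\varepsilon)\le Cv(x,R)\,\frac{\varepsilon}{\sqrt{\theta_1\theta_2}}.\tag{22}$$
For $\varepsilon\ge\theta_2$ this follows from (a). Otherwise, let $H\ni p$ be the half-space whose boundary is parallel to the nearest face and lies at distance $\theta_1$ from $p$, towards that face. Inside the cylinder $\{|x'-p|<\theta_2,\ |y|<\theta_2\}$, the set $H$ is contained in $\Omega$, and $v\le Cv(x,R)$. The function
$$b(x',y)=\frac{|x'-p|^2-3y^2}{\theta_2^2}+\frac{8\sqrt3}{\sqrt{\theta_2}}\,w_H(x',y)$$
is harmonic off $H$. By (21), $b\ge|x'-p|^2/\theta_2^2+|y|/\theta_2$ in the closed cylinder. So $b\ge0$ there, and $b\ge1$ on its boundary. Since $v$ is subharmonic and vanishes on $\Omega$, the maximum principle gives $v\le Cv(x,R)\,b$. Evaluating at $(p,\varepsilon)$ with (21) proves (22).

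Consequently,
$$v(p,\varepsilon)^2\le Cv(x,R)^2\,\frac{\varepsilon^2R}{\theta_1\theta_2\theta_3}.$$
Each coordinate of $p$ takes at most $CR/\varepsilon$ values. The numbers $1-|p^{(i)}|$ are odd multiples of half the side, and each occurs for at most two of these values. So the sum of $1/\min\{R,1-|p^{(i)}|\}$ over one coordinate is at most $C\varepsilon^{-1}\log(1/\varepsilon)$. Multiplying the three sums gives (d). ∎

**Proof of Lemma 6.** Split $[0,\sum_j\beta_j)$ into consecutive intervals $I_j$ of length $\beta_j$, and define
$$e=g_1(t_j)_++|g_2(t_j)|+\beta_j\quad\text{on }I_j.$$
The interval $I_j$ starts at $t_j-g_2(t_j)$, so $|s-t_j|\le|g_2(t_j)|+\beta_j$ for $s\in I_j$.

Suppose that $g_1(t)>\lambda>0$, and put $s=t-\lambda/2>0$. If $s\in I_j$ and $e(s)<\lambda/2$, then $t_j<t$ and $g_1(t)\le g_1(t_j)+t-t_j<\lambda$, a contradiction. So either $e(s)\ge\lambda/2$ or $s\ge\sum_j\beta_j=T-g_2(T)$. Therefore
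$$\big|\{t\le T:\ g_1(t)>\lambda\}\big|\le\big|\{e\ge\lambda/2\}\big|+\big(g_2(T)-\lambda/2\big)_+.$$
Integrating over $\lambda>0$ proves the Lemma. ∎
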